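# An inertial shrinking projection method with optimal evaluation complexity for inclusion problems and quasi-nonexpansive multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Cholamjiak, Pholasa and Suantai proved that an inertial shrinking projection method converges strongly to the nearest common solution of an inclusion $0\in Ax+Bx$ and a fixed point problem $x\in Tx$. In their theorem $T$ is quasi-nonexpansive and $Tp=\{p\}$ at its fixed points. We give a method with the same limit that needs only bounded inertial parameters, a monotone Lipschitz operator $A$, and closedness of $I-T$ at $0$. Let $R$ be the initial distance to the solution set. The method reaches fixed point residual $\varepsilon\le R$ and forward–backward residual $\delta\le R$ with $O(R^2/\varepsilon^2)$ evaluations of $T$ and $O(R^2/(\delta\max\{\varepsilon,\delta\}))$ forward–backward steps. Under a linear error bound we obtain corresponding counts for approximating the nearest solution in norm. For small tolerances and large error bound constants, all these counts are optimal up to constant factors among deterministic methods in infinite-dimensional Hilbert space. We also determine the optimal counts when the inclusion comes from convex minimization.

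**Keywords** Inertial method · Shrinking projection method · Inclusion problem · Quasi-nonexpansive mapping · Evaluation complexity

**Mathematics Subject Classification** 47H04 · 47H05 · 47J25 · 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $CB(H)$ is the family of its nonempty closed bounded subsets, and $\mathcal H$ is the Hausdorff metric. For $T:H\to CB(H)$ we write $F(T)=\{p:p\in Tp\}$. The mapping $T$ is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and
$$\mathcal H(Tx,Tp)\le\|x-p\|\qquad(x\in H,\ p\in F(T)).$$
It satisfies *Condition (A)* if $d(x,Tp)=\|x-p\|$ for all such $x$ and $p$; equivalently, $Tp=\{p\}$ on $F(T)$. We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup x$, $w_n\in Tx_n$ and $x_n-w_n\to0$ imply $x\in Tx$. If this is required only when $x_n\to x$ in norm, we call $I-T$ *closed at $0$*.

Given a monotone operator $A:H\to H$ and a maximal monotone operator $B:H\to2^H$, we seek a point of
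$$S=(A+B)^{-1}(0)\cap F(T).\tag{1.1}$$
The standard tool for the inclusion is the forward–backward step $x\mapsto J_r^B(x-rAx)$, where $J_r^B=(I+rB)^{-1}$ (Lions and Mercier 1979). Cholamjiak et al. (2018) combined it with the inertial term of Alvarez and Attouch (2001) and the shrinking projections of Takahashi et al. (2008):
$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n\in\alpha_ny_n+(1-\alpha_n)Ty_n,\\
v_n=\beta_nz_n+(1-\beta_n)J^B_{r_n}(z_n-r_nAz_n),\\
C_{n+1}=\{z\in C_n:\|v_n-z\|^2\le\|y_n-z\|^2+\theta_n^2\|x_n-x_{n-1}\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{1.2}$$
Their Theorem 3.4 gives $x_n\to P_Sx_1$, with no rate. It assumes that $S\neq\emptyset$, that $T$ is quasi-nonexpansive with Condition (A), that $I-T$ is demiclosed at $0$, and that $A$ is inverse strongly monotone. It also requires $\sum\theta_n\|x_n-x_{n-1}\|<\infty$ and the usual bounds on the parameters.

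Several of these assumptions can be relaxed in related settings. Dong et al. (2018) allowed bounded inertial parameters in a hybrid projection method for nonexpansive mappings. The step of Tseng (2000) handles monotone Lipschitz operators and has a strongly convergent projection version (Combettes 2024, Theorem 7.2). Alves et al. (2024) gave strongly convergent inertial methods for inclusions together with a complexity analysis. For inertial iterations of quasi-nonexpansive mappings, Maulén et al. (2024) bounded the best of the first $n$ residuals by $O(n^{-1/2})$. Estimates of this type lead to $O(R^2/\min\{\varepsilon,\delta\}^2)$ evaluations of each operator in (1.1), where $R=d(x_1,S)$ and $\varepsilon,\delta$ are the tolerances for the two residuals.

For the inclusion alone one can do better. Anchored methods reach residual $\delta$ in $O(R/\delta)$ steps, and this order is optimal; see Diakonikolas (2020), Yoon and Ryu (2021), Lee and Kim (2021), Park and Ryu (2022) and Cai et al. (2024). Their analysis compares the operator at pairs of iterates, so it does not apply to a quasi-nonexpansive mapping. This raises two questions: how much of the acceleration survives in (1.1), and can it be combined with strong convergence to $P_Sx_1$?

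In this paper we answer both. Let $A$ be $L$-Lipschitz and put
$$r=\frac1{2L},\qquad \rho(x)=\|x-J_r^B(x-rAx)\|.$$
We call $x$ an *$(\varepsilon,\delta)$-solution* if $d(x,Tx)\le\varepsilon$ and $\rho(x)\le\delta$. For rates in norm we use the error bound
$$d(x,S)\le\kappa_1\,d(x,Tx)+\kappa_2\,\rho(x)\qquad(x\in H).\tag{1.3}$$
We replace (1.2) by a shrinking projection method in which the two operators are evaluated at different frequencies. Condition (A) is kept. The method converges strongly to $P_Sx_1$ under weaker assumptions than those of Cholamjiak et al. (2018), and it attains the following orders.

| Task | Evaluations of $T$ | Evaluations of $A$ |
|---|---|---|
| find an $(\varepsilon,\delta)$-solution | $R^2/\varepsilon^2$ | $R^2/(\delta\max\{\varepsilon,\delta\})$ |
| find $P_Sx_1$ within distance $\zeta$, under (1.3) | $\kappa_1^2R^2/\zeta^2$ | $\kappa_2\min\{\kappa_1,\kappa_2\}R^2/\zeta^2$ |

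Suppose that $H$ is infinite-dimensional, the tolerances are small relative to $R$, and $\kappa_1,\kappa_2$ exceed an absolute constant. We prove that no deterministic method then improves the order of any entry, however large its finite budget for the other operator. The problems used in this proof satisfy all the assumptions that Cholamjiak et al. (2018) place on $T$, $A$ and $B$.

Several ingredients are borrowed. The inner steps for the inclusion, and their potential function, are those of Lee and Kim (2021) in the composite form of Cai et al. (2024). Half-spaces defined by points of a monotone graph are used as in Solodov and Svaiter (2000). Counting two kinds of evaluations separately follows the gradient sliding of Lan (2016). The lower bounds use the resisting oracles of Nemirovski and Yudin (1983) and chain operators as in Nesterov (2004) and Park and Ryu (2022). The lower bounds for $T$ alone adapt the classical ones for nonsmooth convex problems. What is new is that one strongly convergent method attains both columns, and that the second column cannot be improved.

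## 2 Preliminaries and lemmas

The following assumptions are in force throughout.

- **(H1)** $T:H\to CB(H)$ is quasi-nonexpansive and satisfies Condition (A).
- **(H2)** $A:H\to H$ is monotone and $L$-Lipschitz with $L>0$, $B$ is maximal monotone, and $S\ne\emptyset$.

An $\alpha$-inverse strongly monotone operator is monotone and $1/\alpha$-Lipschitz, so it is covered by (H2). By an *evaluation of $T$* at $x$ we mean obtaining one arbitrary element of $Tx$.

We use the following standard facts (Bauschke and Combettes 2011). The resolvent $J_r^B$ is nonexpansive. The operator $A+B$ is maximal monotone, so its zero set is closed and convex. For a nonempty closed convex set $C$,
$$\|z-P_Cx\|^2\le\|z-x\|^2-\|P_Cx-x\|^2\qquad(z\in C).\tag{2.1}$$
Clearly $\rho$ is continuous and vanishes exactly on $(A+B)^{-1}(0)$.

**Lemma 2.1**

(i) *If $w\in Tx$ and $p\in F(T)$, then $\|w-p\|\le\|x-p\|$. The set $S$ is closed and convex.*

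(ii) *If $g\in(A+B)u$, then $\rho(u)\le r\|g\|$.*

*Proof* (i) We have $\|w-p\|=d(w,Tp)\le\mathcal H(Tx,Tp)\le\|x-p\|$. Thus $F(T)$ lies in every set $\{z:\|w-z\|\le\|x-z\|\}$ with $w\in Tx$. Conversely, a point $z$ in all these sets is fixed, as one sees by taking $x=z$. Hence $F(T)$ is closed and convex, and so is $S$.

(ii) Since $u=J_r^B(u-rAu+rg)$, this follows from the nonexpansiveness of $J_r^B$. □

The *anchored steps from $y\in H$* start with $u_0=y$, $g_0=0$, and are given for $k\ge0$ by
$$\begin{cases}
a_k=\dfrac{y+ku_k}{k+1},\qquad b_k=a_k-\dfrac{k}{k+1}\,rg_k,\\[2mm]
u_{k+1}=J_r^B(a_k-rAb_k),\\[1mm]
g_{k+1}=r^{-1}(a_k-u_{k+1})-Ab_k+Au_{k+1}.
\end{cases}\tag{2.2}$$
Each step uses two evaluations of $A$ and one of $J_r^B$, and $g_k\in(A+B)u_k$ for $k\ge1$. In the next lemma the point $z$ need not be a zero of $A+B$. This will allow us to take for $z$ the next projected iterate.

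**Lemma 2.2** *Let $m\ge1$, and let $z\in H$ satisfy $\langle g_k,z-u_k\rangle\le0$ for $1\le k\le m$. Put $s=\|y-z\|$. Then*
$$\|u_m-z\|\le7s,\qquad r\|g_m\|\le\frac{2s}{m},\qquad\rho(y)\le4s.\tag{2.3}$$

*Proof* Put $U_k=y-u_k$, $G_k=rkg_k$ and
$$E_{k+1}=(k+1)(a_k-u_{k+1})=(k+1)U_{k+1}-kU_k.$$
By (2.2),
$$G_{k+1}-E_{k+1}=r(k+1)(Au_{k+1}-Ab_k),\qquad E_{k+1}-G_k=(k+1)(b_k-u_{k+1}).$$
Since $rL=1/2$, it follows that
$$\|G_{k+1}-E_{k+1}\|\le\tfrac12\|G_k-E_{k+1}\|.\tag{2.4}$$
We also have $U_{k+1}-E_{k+1}=k(u_{k+1}-u_k)$ and $U_k-E_{k+1}=(k+1)(u_{k+1}-u_k)$. For $k\ge1$, monotonicity of $A+B$ therefore gives
$$\langle G_{k+1},U_{k+1}-E_{k+1}\rangle\ge\langle G_k,U_k-E_{k+1}\rangle.\tag{2.5}$$
For $k=0$ both sides vanish. Now use the identity
$$2\langle G,U\rangle-\|G\|^2=2\langle G,U-E\rangle+\|E\|^2-\|G-E\|^2$$
with $E=E_{k+1}$. By (2.4) and (2.5), the sequence $2\langle G_k,U_k\rangle-\|G_k\|^2$ is nondecreasing, and it starts at $0$. Hence, for $1\le k\le m$,
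$$\|G_k\|^2\le2\langle G_k,y-u_k\rangle\le2\langle G_k,y-z\rangle,$$
so $\|G_k\|\le2s$. For $k=m$ this is the second claim.

By (2.4), $\|E_k\|\le2\|G_k\|+\|G_{k-1}\|\le6s$ for $1\le k\le m$. Since $mU_m=\sum_{k=1}^mE_k$, we get $\|U_m\|\le6s$, which gives the first claim. Finally, $\rho(y)=\|E_1\|\le2\|G_1\|\le4s$. □

The next lemma describes the operators used in the lower bounds. On $\mathbb R^{2t}$, let $V$ be the cyclic shift $(\xi_1,\dots,\xi_{2t})\mapsto(\xi_{2t},\xi_1,\dots,\xi_{2t-1})$, and let $Q\xi=(\xi_{i+1}-\xi_i)_{i<2t}$.

**Lemma 2.3** *Let $t\ge1$ be an integer, and let $(A_0,\omega)$ be one of the pairs*
$$\Big(\tfrac L2(I-V),\ 8t\Big),\qquad\Big(\tfrac L4Q^{\top}Q,\ 32t^2\Big).\tag{2.6}$$
*Then $A_0$ is $1/L$-inverse strongly monotone, and its kernel consists of the constant vectors. For $i\le2t$, it maps vectors supported in $\{1,\dots,i-1\}$ to vectors supported in $\{1,\dots,i\}$. If $\xi$ has a zero coordinate or zero mean, then $\|\xi\|\le\omega r\|A_0\xi\|$.*

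*Proof* In both cases $I-\frac2LA_0$ is nonexpansive, which gives the first claim. The kernel and the supports are read off from the definitions. If $\xi$ has a zero coordinate or zero mean, then
$$\max_i|\xi_i|\le\sum_{i<2t}|\xi_{i+1}-\xi_i|\le\sqrt{2t}\,\|Q\xi\|,$$
so $\|\xi\|\le2t\|Q\xi\|$. For the first pair, use $\|Q\xi\|\le\|(I-V)\xi\|=4r\|A_0\xi\|$. For the second, use $\|Q\xi\|^2\le\|Q^\top Q\xi\|\|\xi\|=8r\|A_0\xi\|\|\xi\|$. □

The last lemma is needed only in Sect. 4.2.

**Lemma 2.4** (Lee et al. 2021) *There is an absolute constant $c_0$ with the following property. Let $f$ be convex with $L'$-Lipschitz gradient, let $\psi$ be proper, convex and lower semicontinuous, and let $p$ minimize $f+\psi$. Given $y$ and $k\ge1$, FISTA followed by FISTA-G finds $u$ and $e\in\nabla f(u)+\partial\psi(u)$ with*
$$\|e\|\le c_0L'\|y-p\|/k^2,$$
*using at most $c_0k$ evaluations of $\nabla f$ and of proximal mappings of $\psi$.*

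This result is stated in Euclidean space. To obtain it in $H$, restrict $f$ and $\psi$ to the span of $p$ and the finitely many vectors occurring in the run. The run is unchanged by this restriction.

## 3 Main results

Fix positive integers $\ell,m$ with $\min\{\ell,m\}=1$, and real numbers $\theta_n$ with $|\theta_n|\le\theta<\infty$. Choose $x_0,x_1\in H$ and set $C_1=H$. Iteration $n\ge1$ has four parts.

1. Put $y_n=x_n+\theta_n(x_n-x_{n-1})$. Let $(u_{n,k},g_{n,k})$, $1\le k\le m$, be the pairs produced by $m$ anchored steps from $y_n$.
2. Put $v_{n,1}=u_{n,m}$. For $1\le i\le\ell$, choose $w_{n,i}\in Tv_{n,i}$ and put $v_{n,i+1}=\frac12(v_{n,i}+w_{n,i})$. Let $(z_n,w_n)$ be a pair $(v_{n,i},w_{n,i})$ for which $\|v_{n,i}-w_{n,i}\|$ is smallest.
3. Let $(u_n',g_n')$ be the pair produced by one anchored step from $z_n$.
4. Let $W_n$ be the set of all $z\in H$ satisfying
$$\langle g_{n,k},z-u_{n,k}\rangle\le0\ \ (k\le m),\qquad\|w_{n,i}-z\|\le\|v_{n,i}-z\|\ \ (i\le\ell),\qquad\langle g_n',z-u_n'\rangle\le0,$$
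and put
$$C_{n+1}=C_n\cap W_n,\qquad x_{n+1}=P_{C_{n+1}}x_1.\tag{3.1}$$

One iteration uses $\ell$ evaluations of $T$, $2(m+1)$ of $A$, and $m+1$ of $J_r^B$.

**Lemma 3.1** *The set $W_n$ is closed and convex and contains $S$. If $z\in W_n$ and $s=\|y_n-z\|$, then*
$$\|z_n-z\|\le7s,\qquad\|z_n-w_n\|\le\frac{14s}{\sqrt\ell},\qquad\rho(z_n)\le\frac{28s}{m}.\tag{3.2}$$

*Proof* Each inequality defining $W_n$ is equivalent to an affine inequality in $z$. These inequalities hold on $S$ by monotonicity of $A+B$ and Lemma 2.1(i).

Let $z\in W_n$. Lemma 2.2 gives $\|v_{n,1}-z\|\le7s$, and the parallelogram law gives
$$\|v_{n,i+1}-z\|^2\le\|v_{n,i}-z\|^2-\tfrac14\|v_{n,i}-w_{n,i}\|^2\qquad(i\le\ell).\tag{3.3}$$
Hence $\|z_n-z\|\le7s$ and $\frac\ell4\|z_n-w_n\|^2\le49s^2$.

If $\ell=1$, then $z_n=u_{n,m}$, and Lemmas 2.1(ii) and 2.2 give $\rho(z_n)\le2s/m$. If $\ell>1$, then $m=1$, and Lemma 2.2 applied to the step from $z_n$ gives $\rho(z_n)\le4\|z_n-z\|\le28s$. □

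**Theorem 3.2** *Assume* (H1) *and* (H2). *Then the method* (3.1) *is well defined. Put*
$$q=P_Sx_1,\qquad R=\|q-x_1\|,\qquad D=(1+\theta)R+\theta\|x_1-x_0\|,\qquad s_n=\|x_{n+1}-y_n\|.$$

(a) *We have $\sum_{n\ge1}s_n^2\le D^2$. For every $n$, an index $j\le n$ that minimizes $s_j$ satisfies*
$$d(z_j,Tz_j)\le\frac{14D}{\sqrt{\ell n}},\qquad\rho(z_j)\le\frac{28D}{m\sqrt n}.$$

(b) *If $I-T$ is closed at $0$, then $\{x_n\}$ and $\{z_n\}$ converge strongly to $q$.*

(c) *If the error bound* (1.3) *holds, then for all $n\ge1$*
$$\|x_n-q\|\le\frac{4(1+\theta)\Gamma R}{\sqrt n},\qquad\text{where }\ \Gamma=7+\frac{14\kappa_1}{\sqrt\ell}+\frac{28\kappa_2}{m}.$$

*Proof* The proof has four steps.

**Step 1** *Basic inequalities.* By Lemma 3.1 and induction, each $C_n$ is closed and convex and contains $S$. Thus the method is well defined. Put $\Delta_n=R^2-\|x_n-x_1\|^2$ for $n\ge1$. The set $C_n$ contains $q$ and every $x_j$ with $j\ge n$, so (2.1) gives
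$$\|x_n-q\|^2\le\Delta_n,\qquad\|x_j-x_n\|^2\le\Delta_n-\Delta_j\quad(j\ge n).\tag{3.4}$$
In particular, $\{\Delta_n\}$ is nonnegative and nonincreasing, with $\Delta_1=R^2$. Since $x_{n+1}\in W_n$, the estimates (3.2) hold with $z=x_{n+1}$ and $s=s_n$.

**Step 2** *Proof of* (a). By (3.4), $\sum_{n\ge1}\|x_{n+1}-x_n\|^2\le R^2$. Moreover,
$$s_n\le\|x_{n+1}-x_n\|+\theta\|x_n-x_{n-1}\|.\tag{3.5}$$
Minkowski's inequality gives $\sum s_n^2\le D^2$. Hence $\min_{j\le n}s_j\le D/\sqrt n$, and (3.2) gives the two bounds.

**Step 3** *Proof of* (b). By (3.4), $\{x_n\}$ is a Cauchy sequence. Let $\bar x$ be its limit. Since $s_n\to0$, (3.2) yields $z_n\to\bar x$, $z_n-w_n\to0$ and $\rho(z_n)\to0$. Closedness gives $\bar x\in F(T)$, and continuity gives $\rho(\bar x)=0$. Thus $\bar x\in S$. As $\|\bar x-x_1\|\le R$, we conclude that $\bar x=q$.

**Step 4** *Proof of* (c). We may assume $R>0$. By (1.3) and (3.2),
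$$d(x_{n+1},S)\le\|x_{n+1}-z_n\|+d(z_n,S)\le\Gamma s_n.$$
Since $R-\|x_{n+1}-x_1\|\le d(x_{n+1},S)$, we get $\Delta_{n+1}\le2R\Gamma s_n$. For $n\ge2$, (3.4) and (3.5) give $s_n^2\le(1+\theta)^2(\Delta_{n-1}-\Delta_{n+1})$. Put
$$\chi_j=\Delta_{2j+1},\qquad\mu=4(1+\theta)^2\Gamma^2R^2.$$
Then $\chi_j\le R^2\le\mu$ for $j\ge0$, and $\chi_j^2\le\mu(\chi_{j-1}-\chi_j)$ for $j\ge1$. As long as $\chi_j>0$, it follows that
$$\frac1{\chi_{j-1}}\le\frac{\mu}{\chi_j(\mu+\chi_j)}=\frac1{\chi_j}-\frac1{\mu+\chi_j}\le\frac1{\chi_j}-\frac1{2\mu}.$$
Therefore $\chi_j\le2\mu/(j+1)$ for all $j\ge0$. Taking $j=\lfloor(n-1)/2\rfloor$ gives $\Delta_n\le\chi_j\le4\mu/n$, and (3.4) completes the proof. □

**Corollary 3.3** *Assume* (H1) *and* (H2), *and let $x_0=x_1$ and $d(x_1,S)\le R$. The implied constants below depend only on $\theta$.*

(a) *Let $0<\varepsilon,\delta\le R$ and $\tau=\max\{\varepsilon,\delta\}$. With $\ell=\lceil\tau^2/\varepsilon^2\rceil$ and $m=\lceil\tau/\delta\rceil$, the method finds an $(\varepsilon,\delta)$-solution using $O(R^2/\varepsilon^2)$ evaluations of $T$ and $O(R^2/(\delta\tau))$ evaluations of $A$ and $J_r^B$.*

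(b) *Assume* (1.3) *with $\kappa_1,\kappa_2\ge1$. Let $0<\zeta\le R$ and $\kappa_*=\min\{\kappa_1,\kappa_2\}$. With $\ell=\lceil\kappa_1^2/\kappa_*^2\rceil$ and $m=\lceil\kappa_2/\kappa_*\rceil$, the method reaches $\|x_n-P_Sx_1\|\le\zeta$ using $O(\kappa_1^2R^2/\zeta^2)$ evaluations of $T$ and $O(\kappa_2\kappa_*R^2/\zeta^2)$ evaluations of $A$ and $J_r^B$.*

*Proof* In both cases $\min\{\ell,m\}=1$.

In (a), stop at the first $n$ with $s_n\le\tau/28$. Then $z_n$ is an $(\varepsilon,\delta)$-solution by (3.2), and $n\le1+784(1+\theta)^2R^2/\tau^2$ by Theorem 3.2(a).

In (b) we have $\Gamma\le49\kappa_*$, so $n=\lceil(196(1+\theta)\kappa_*R/\zeta)^2\rceil$ suffices by Theorem 3.2(c).

The counts follow on multiplying $n$ by $\ell$ and by $2(m+1)$. □

**Remark 3.4** The projections require no evaluations of $T$, $A$ or $J_r^B$, and their size can be kept bounded. Lemma 3.1 needs only four affine inequalities in $z$:

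- $\langle g_{n,k},z-u_{n,k}\rangle\le0$ for an index $k$ that maximizes $k\|g_{n,k}\|$;
- the sum of (3.3) over all $i\le\ell$;
- the sum of (3.3) over the indices preceding that of $z_n$;
- $\langle g_n',z-u_n'\rangle\le0$.

As in Solodov and Svaiter (2000), one may define $C_{n+1}$ by these four inequalities together with $\langle x_1-x_n,z-x_n\rangle\le0$. Then $S\subset C_{n+1}$ by induction, and (3.4) holds with $j=n+1$. This is all that Theorem 3.2(a), (c) and Corollary 3.3 require.

For this variant, (b) holds if $I-T$ is demiclosed at $0$. Indeed, $z_n-x_{n+1}$, $z_n-w_n$, $u_{n,m}-x_{n+1}$ and $g_{n,m}$ all tend to $0$. By demiclosedness and maximal monotonicity of $A+B$, every weak cluster point of $\{x_n\}$ lies in $S$. The bound $\|x_n-x_1\|\le\|q-x_1\|$ then forces $x_n\to q$.

We now show that Corollary 3.3 is optimal. For the rest of this section, $H$ is infinite-dimensional, $x_1=0$ and $B=0$. Thus $\rho(x)=r\|Ax\|$.

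Let $\mathcal P(L,R)$ be the class of problems (1.1) such that

- $A$ is linear and $1/L$-inverse strongly monotone;
- $T$ is single-valued and quasi-nonexpansive, and $I-T$ is demiclosed at $0$;
- $S\ne\emptyset$ and $d(0,S)\le R$.

Condition (A) is automatic for single-valued mappings.

A *method with budget $(M,N)$* evaluates $T$ at most $M$ times and $A$ at most $N$ times, in any order, and returns a point $\hat x$. Each query, and the output, is an arbitrary deterministic function of the earlier answers and the constants of the class. Queries need not lie in the span of earlier answers.

We first describe the hard problems. Fix a unit vector $e_0$, and let $h$ be one of the $1$-Lipschitz affine functions
$$h(z)\equiv b\quad(b>0),\qquad\qquad h(z)=\frac{R-\langle z,e_0\rangle}{\kappa}\quad(\kappa\ge1).\tag{3.6}$$
We use integers $t\ge1$, $K$, $J$ and a number $\gamma$ in one of two settings:

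- **(I)** $K=0$, $J\ge M+1$, $\gamma=1$;
- **(II)** $K\ge1$, $N<Kt$, $J=M+1$, $\gamma=J^{-1/2}$.

Consider an orthonormal system consisting of $e_0$, vectors $e_{k,i}$ ($1\le k\le K$, $1\le i\le2t$), and vectors $f_j$ ($1\le j\le J$). We call the span of $e_{k,1},\dots,e_{k,2t}$ the *$k$th block*. Fix a pair $(A_0,\omega)$ from (2.6). Let $A$ act as $A_0$ on each block and as $0$ on the orthogonal complement of the blocks. In setting (I) this means $A=0$. Put $\bar e_k=t^{-1/2}\sum_{i\le t}e_{k,i}$ and
$$\Omega_{k,j}=\{z:\ \langle z,\bar e_{k'}\rangle\ge h(z)\ \ (1\le k'\le k),\quad\langle z,f_{j'}\rangle\ge\gamma h(z)\ \ (1\le j'\le j)\}.$$
Finally, put
$$\Omega=\Omega_{K,J},\qquad\bar w=t^{-1/2}\sum_{k,i}e_{k,i}+\gamma\sum_jf_j,\qquad\Lambda=\|\bar w\|^2=2K+J\gamma^2.$$
The set $\Omega\cap\ker A$ is nonempty, since it contains $h(0)\bar w$.

**Lemma 3.5** *For every method with budget $(M,N)$, in either setting, one can choose the orthonormal system, a mapping $T:H\to H$ and a finite set $X\subset H$ with the following properties.*

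(i) *For $x\notin X$ we have $Tx=P_\Omega x$.*

(ii) *For $x\in X$ we have $Tx=P_{\Omega_{k(x),j(x)}}x$, where $1\le j(x)\le M+1$ and $x\perp f_j$ for all $j\ge j(x)$. In setting* (I), *$k(x)=0$. In setting* (II), *$1\le k(x)\le\lfloor N/t\rfloor+1$, and $x$ is orthogonal to $e_{k(x),2t}$ and to all blocks of index greater than $k(x)$.*

(iii) *When run on $T$ and $A$, the method returns a point $\hat x\in X$.*

(iv) *$F(T)=\Omega$, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at $0$.*

*Proof* We choose the vectors while the method runs, and treat its output as one further query to $T$. Each new vector is a unit vector orthogonal to $e_0$, to all vectors already chosen, and to all query points so far, including the current one.

In setting (I), every query to $A$ is answered by $0$. In setting (II), to *open* block $k$ means to choose $e_{k,1},\dots,e_{k,t}$, and we begin by opening block $1$. At a query $x$ to $A$, choose the next vector $e_{k,i}$ of the current block. The point $x$ is orthogonal to $e_{k,i}$ and to all vectors chosen later. By the support property in Lemma 2.3, $Ax$ is determined by the vectors chosen so far, and we return it. If $i=2t$, we then open block $k+1$. After $n\le N$ queries to $A$, the current block has index $\lfloor n/t\rfloor+1\le K$, and its last vector has not yet been chosen.

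At the $j$th distinct query point $x$ for $T$, choose $f_j$. Let $j(x)=j$, and let $k(x)$ be the index of the current block, or $0$ in setting (I). Return $P_{\Omega_{k(x),j(x)}}x$, which depends only on vectors already chosen. A repeated query receives its earlier answer.

When the method stops, choose the remaining vectors by the same orthogonality rule. Let $X$ be the set of query points for $T$, and put $T=P_\Omega$ outside $X$. All answers agree with the resulting $T$ and $A$. Since the method is deterministic, (i)–(iii) hold.

Each $Tx$ is the projection of $x$ onto a closed convex set containing $\Omega$. Hence $\Omega\subset F(T)$, and $\|Tx-p\|\le\|x-p\|$ for $p\in\Omega$. Suppose that $x\in X$ and $Tx=x$. Then $0=\langle x,f_{j(x)}\rangle\ge\gamma h(x)$. By (ii), each constraint of $\Omega$ that is absent from $\Omega_{k(x),j(x)}$ reduces at $x$ to $0\ge h(x)$, so $x\in\Omega$. Together with (i), this gives $F(T)=\Omega$.

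Finally, $T$ differs from $P_\Omega$ at only finitely many points, none of which is fixed. If $x_n-Tx_n\to0$, then $Tx_n=P_\Omega x_n$ for large $n$, so $d(x_n,\Omega)\to0$. Since $\Omega$ is weakly closed, $I-T$ is demiclosed at $0$. □

**Lemma 3.6** *For the problem in Lemma 3.5 we have $S=\Omega\cap\ker A$. Write $\sigma(x)=\|x-Tx\|$.*

(i) *Every $x\in X$ satisfies $h(x)\le2\sigma(x)+\omega\rho(x)$.*

(ii) *If $h\equiv b$, then $d(0,S)^2\le\Lambda b^2$.*

(iii) *If $h$ is the second function in* (3.6), *then $d(0,S)\le R$,*
$$P_S0=(R-\kappa a)e_0+a\bar w\quad\text{with}\quad a=\frac{\kappa R}{\kappa^2+\Lambda},\tag{3.7}$$
*and*
$$d(x,S)\le3\kappa\,\sigma(x)+3\kappa\omega\,\rho(x)\qquad(x\in H).\tag{3.8}$$

*Proof* The description of $S$ follows from Lemma 3.5(iv).

(i) In setting (I), the $2$-Lipschitz function $h-\langle\cdot,f_{j(x)}\rangle$ is nonpositive at $Tx$ and equals $h(x)$ at $x$. Hence $h(x)\le2\sigma(x)$. In setting (II), the same argument gives $h(x)-\langle x,\bar e_{k(x)}\rangle\le2\sigma(x)$. The component of $x$ in block $k(x)$ has last coordinate zero, so $|\langle x,\bar e_{k(x)}\rangle|\le\omega\rho(x)$ by Lemma 2.3.

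(ii) This holds because $b\bar w\in S$.

(iii) Since $Re_0\in S$, we have $d(0,S)\le R$. A point with $h(z)<0$ has norm greater than $R$. So let $z\in S$ and $h(z)=a'\ge0$. The coordinates of $z$ are constant on each block, and the constraints force them to be at least $a't^{-1/2}$. Also $\langle z,f_j\rangle\ge\gamma a'$. Thus
$$\|z\|^2\ge(R-\kappa a')^2+\Lambda a'^2,$$
with equality at $(R-\kappa a')e_0+a'\bar w\in S$. Minimizing over $a'$ gives (3.7).

To prove (3.8), fix $x$ and abbreviate $\sigma=\sigma(x)$ and $\eta=\omega\rho(x)$. For every $k$,
$$h(x)-\langle x,\bar e_k\rangle\le2\sigma+\eta.$$
Indeed, if $x\notin X$ or $k\le k(x)$, then $Tx$ satisfies the $k$th block constraint. Otherwise $\langle x,\bar e_k\rangle=0$, and (i) applies.

By Lemma 2.3, $\|x-P_{\ker A}x\|\le\eta$. This projection preserves the coordinates along $e_0$ and the $f_j$. Hence the point
$$x'=P_{\ker A}x+2\kappa(\sigma+\eta)e_0\in\ker A$$
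has $h(x')=h(x)-2(\sigma+\eta)$ and satisfies all the block constraints.

Now replace the $f_j$-coordinate of $x'$ by that of $Tx$, for all $j$ if $x\notin X$ and for $j\le j(x)$ if $x\in X$. This moves $x'$ by at most $\sigma$. The corresponding constraints then hold, because
$$\langle Tx,f_j\rangle\ge\gamma h(Tx)\ge\gamma(h(x)-\sigma)\ge\gamma h(x').$$
If $x\in X$ and $j>j(x)$, the $f_j$-coordinate is $0$, while $h(x')\le0$ by (i). The resulting point therefore lies in $S$. Its distance from $x$ is at most $(2\kappa+1)(\sigma+\eta)\le3\kappa(\sigma+\eta)$. □

**Theorem 3.7** *Let $H$ be infinite-dimensional. There is an absolute constant $c>0$ such that the following hold for every deterministic method with budget $(M,N)$.*

(a) *Let $0<\varepsilon,\delta\le cR$. If the method returns an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P(L,R)$, then*
$$M\ge c\,\frac{R^2}{\varepsilon^2}\qquad\text{and}\qquad N\ge c\,\frac{R^2}{\delta\max\{\varepsilon,\delta\}}.$$

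(b) *Let $0<\zeta\le cR$ and $\kappa_1,\kappa_2\ge1/c$. If $\|\hat x-P_S0\|\le\zeta$ for every problem in $\mathcal P(L,R)$ that satisfies* (1.3), *then*
$$M\ge c\,\kappa_1^2\frac{R^2}{\zeta^2}\qquad\text{and}\qquad N\ge c\,\kappa_2\min\{\kappa_1,\kappa_2\}\frac{R^2}{\zeta^2}.$$

*Proof* We use the first pair in (2.6), so $\omega=8t$. When $c$ is small, each integer obtained below by rounding down is positive and at least half of the number rounded. We prove the four bounds in turn.

**Step 1** *The bound on $M$ in* (a). Suppose that $9\varepsilon^2(M+1)\le R^2$. Use setting (I) with $J=M+1$ and $h\equiv3\varepsilon$. By Lemmas 3.5 and 3.6(ii), the problem lies in $\mathcal P(L,R)$. Since $\rho\equiv0$, Lemma 3.6(i) gives $\sigma(\hat x)\ge3\varepsilon/2$, a contradiction. Thus $M+1>R^2/(9\varepsilon^2)$.

**Step 2** *The bound on $N$ in* (a). Put
$$\varepsilon'=\max\{\varepsilon,8\delta\},\qquad t=\Big\lfloor\frac{\varepsilon'}{8\delta}\Big\rfloor,\qquad K=\Big\lfloor\frac{R^2}{48\varepsilon'^2}\Big\rfloor,$$
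so that $\omega\delta\le\varepsilon'$. Suppose that $N<Kt$, and use setting (II) with $h\equiv4\varepsilon'$. Then $d(0,S)^2\le16(2K+1)\varepsilon'^2\le R^2$, so the problem lies in $\mathcal P(L,R)$. Lemma 3.6(i) at $\hat x$ gives
$$4\varepsilon'\le2\varepsilon+\omega\delta\le3\varepsilon',$$
which is impossible. Hence $N\ge Kt\ge R^2/(1536\,\delta\varepsilon')$.

**Step 3** *The bound on $M$ in* (b). Use the second function in (3.6) with $\kappa=\kappa_1/3$. Put $J=\lfloor\kappa^2R^2/(9\zeta^2)\rfloor$, so that $J\ge\kappa^2$. Suppose that $M+1\le J/2$, and use setting (I). By Lemma 3.6(iii), the problem lies in $\mathcal P(L,R)$ and satisfies (1.3).

Here $\Lambda=J$, so $a\ge\kappa R/(2J)$ in (3.7). The output is orthogonal to at least $J/2$ of the vectors $f_j$. Therefore
$$\|\hat x-P_S0\|^2\ge\frac J2a^2\ge\frac{\kappa^2R^2}{8J}>\zeta^2,$$
a contradiction. Thus $M+1>J/2$.

**Step 4** *The bound on $N$ in* (b). Use the second function in (3.6), with
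$$\kappa=\min\Big\{\frac{\kappa_1}3,\frac{\kappa_2}{24}\Big\},\qquad t=\Big\lfloor\frac{\kappa_2}{24\kappa}\Big\rfloor,\qquad K=2\Big\lfloor\frac{\kappa^2R^2}{34\zeta^2}\Big\rfloor.$$
Then $3\kappa\le\kappa_1$, $3\kappa\omega\le\kappa_2$ and $K\ge\kappa^2$. Suppose that $N<Kt/2$, and use setting (II). Again the problem lies in $\mathcal P(L,R)$ and satisfies (1.3).

Now $\Lambda=2K+1$, so $a\ge\kappa R/(4K)$. Since $k(\hat x)\le K/2$, the output is orthogonal to at least $K/2$ blocks. The component of $P_S0$ in each block has squared norm $2a^2$. Therefore
$$\|\hat x-P_S0\|^2\ge Ka^2\ge\frac{\kappa^2R^2}{16K}>\zeta^2,$$
a contradiction. Hence $N\ge Kt/2$, which is at least an absolute multiple of $\kappa\kappa_2R^2/\zeta^2$.

Decreasing $c$ if necessary gives all four bounds. □

**Remark 3.8** Let $\delta\le\varepsilon\le cR$. The scheme (1.2) evaluates $T$ and $A$ equally often. By Theorem 3.7(a), under any deterministic choice of its parameters, it needs at least $cR^2/(\varepsilon\delta)$ evaluations of $T$ in the worst case. The method (3.1) needs $O(R^2/\varepsilon^2)$, independently of $\delta$.

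For example, take $R=1$ and $\delta=\varepsilon^2$. The optimal counts are then of order $\varepsilon^{-2}$ for $T$ and $\varepsilon^{-3}$ for $A$, whereas an $O(n^{-1/2})$ residual estimate gives $\varepsilon^{-4}$ for both. The count $O(R/\delta)$ for the inclusion alone, which would be $\varepsilon^{-2}$ here, is not attainable.

## 4 Applications

### 4.1 Variational inequality problem

Let $C\subset H$ be nonempty, closed and convex. Write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,z-x\rangle\ge0$ for all $z\in C$. If $B$ is the normal cone of $C$, then $J_r^B=P_C$ and $(A+B)^{-1}(0)=VI(C,A)$. The case $C=H$ gives $B=0$. The results of Sect. 3 therefore yield the following.

**Theorem 4.1** *Assume* (H1), *let $A$ be monotone and $L$-Lipschitz, and let $S=VI(C,A)\cap F(T)\ne\emptyset$. Run* (3.1) *with $P_C$ in place of $J_r^B$. If $I-T$ is closed at $0$, then $x_n\to P_Sx_1$. The counts of Corollary 3.3 hold with $\rho(x)=\|x-P_C(x-rAx)\|$. In the setting and parameter ranges of Theorem 3.7, the counts for $T$ and $A$ are optimal already for $C=H$.*

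### 4.2 Convex minimization problem

Let $\varphi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\psi$ be proper, convex and lower semicontinuous. With $A=\nabla\varphi$ and $B=\partial\psi$ we have $S=\operatorname{argmin}(\varphi+\psi)\cap F(T)$. In this case the $m$ anchored steps can be replaced by $O(\sqrt m)$ proximal gradient steps.

Put $\lambda=rm$. In part 1 of the iteration, apply Lemma 2.4 from $y_n$ with
$$f=\varphi+\frac1{2\lambda}\|\cdot-y_n\|^2,\qquad L'=L+\frac1\lambda,\qquad k=\Big\lceil\sqrt{3c_0(1+m/2)}\Big\rceil.\tag{4.1}$$
The function $f+\psi$ is strongly convex and so has a minimizer. If $(u,e)$ is the resulting pair, set $u_{n,m}=u$ and $g_{n,m}=e+(y_n-u)/\lambda$. In the first group of inequalities defining $W_n$, keep only the one with index $m$. The rest of the iteration is unchanged.

**Theorem 4.2** *Assume* (H1) *and $S\ne\emptyset$. Then Theorem 3.2 holds for the modified method. Under the assumptions and parameter choices of Corollary 3.3*(a) *and* (b), *the counts for $T$ are unchanged. The numbers of gradient and proximal evaluations become, respectively,*
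$$O\Big(\frac{R^2}{\delta^{1/2}\max\{\varepsilon,\delta\}^{3/2}}\Big)\qquad\text{and}\qquad O\Big(\kappa_2^{1/2}\min\{\kappa_1,\kappa_2\}^{3/2}\frac{R^2}{\zeta^2}\Big).\tag{4.2}$$
*In the setting and parameter ranges of Theorem 3.7, with a possibly smaller $c$, these orders for $T$ and $\nabla\varphi$ are optimal. This holds already when $\varphi$ is quadratic and $\psi=0$.*

*Proof* Write $g=g_{n,m}$ and $U=y_n-u$, and let $p$ minimize $f+\psi$. Then $g\in(A+B)u$ and $\lambda e=\lambda g-U$. Strong convexity gives $\|u-p\|\le\lambda\|e\|$. Since $\lambda L'=1+m/2$, Lemma 2.4 and (4.1) give
$$\lambda\|e\|\le\tfrac13\|y_n-p\|\le\tfrac13(\|U\|+\lambda\|e\|).$$
Hence $\|\lambda g-U\|\le\frac12\|U\|$. This implies $\|U\|\le2\|\lambda g\|$ and $\|\lambda g\|^2\le2\langle\lambda g,U\rangle$.

Suppose that $\langle g,z-u\rangle\le0$, and put $s=\|y_n-z\|$. Then $\|\lambda g\|^2\le2\langle\lambda g,y_n-z\rangle$, so $\|\lambda g\|\le2s$. Consequently
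$$\|u-z\|\le5s,\qquad r\|g\|\le2s/m.$$
These bounds give the first two estimates in (2.3), which are the only estimates on part 1 used in Lemma 3.1. Thus Lemma 3.1 and Theorem 3.2 remain valid. An iteration now costs $O(\sqrt m)$ gradient and proximal evaluations, and the proof of Corollary 3.3 gives (4.2).

For the lower bounds, use the second pair in (2.6). Then $A$ is the gradient of the convex quadratic $\varphi(x)=\frac12\langle Ax,x\rangle$, and $\omega=32t^2$. Steps 1 and 3 of the proof of Theorem 3.7 are unchanged, since $A=0$ there. In Step 2 take
$$\varepsilon'=\max\{\varepsilon,32\delta\},\qquad t=\big\lfloor\sqrt{\varepsilon'/(32\delta)}\big\rfloor,$$
and in Step 4 take
$$\kappa=\min\{\kappa_1/3,\ \kappa_2/96\},\qquad t=\big\lfloor\sqrt{\kappa_2/(96\kappa)}\big\rfloor.$$
Define $K$ by the same formulas as before. We still have $\omega\delta\le\varepsilon'$ in Step 2 and $3\kappa\omega\le\kappa_2$ in Step 4. The same arguments therefore give $N\ge Kt$ and $N\ge Kt/2$, respectively. These are the orders in (4.2). □

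## 5 Conclusion

We have given an inertial shrinking projection method that converges strongly to the nearest solution of (1.1) when $T$ is quasi-nonexpansive with Condition (A), $I-T$ is closed at $0$, and $A$ is monotone and Lipschitz. Its numbers of evaluations of $T$ and of $A$ are simultaneously optimal, both for reducing the residuals and, under a linear error bound, for approximating the nearest solution in norm. The lower bounds concern deterministic methods in infinite dimension and the full class of quasi-nonexpansive mappings. They do not exclude faster methods that use randomization, work in a fixed finite dimension, or assume that $T$ is nonexpansive.
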